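# How Much Conflict Does a Random Benchmark Need? Phase Transitions of Stackelberg Equilibria in Correlated Gaussian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Games with independent random payoffs have been criticized as Stackelberg benchmarks because the leader does very well with very few actions. The realistic instances offered in their place, however, differ from them in two ways: they have structure, and their players have opposed interests. We ask whether opposition alone removes the degeneracy. For $n\times n$ Gaussian games with payoff correlation $\rho$, we determine the leader's value and the support size of her exact equilibrium strategy. There are four phases, separated by $\rho=-\sin(\pi/8)$, $\sin(\pi/8)$ and $1/\sqrt2$. Their support sizes are $\Theta(\log^2 n)$, $\Theta(\log n)$, $O(1)$ and exactly $1$, with explicit leading constants in the first two cases. Hence no fixed correlation above $-1$ removes the degeneracy. We also determine the full crossover as $\rho\to-1$, where a linear support appears exactly when $1+\rho=O(1/n)$. The main tool is a Gaussian representation of the solution of a random linear program that remains accurate for logarithmic supports.

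## 1 Introduction

Random payoff matrices are a common test bed for equilibrium solvers. Krever, Černý, Blanchard and Kroer [11] argue that they are a misleading one for Stackelberg equilibria. With independent uniform payoffs, they prove that a pure commitment is almost optimal and that $O(\log n)$ actions achieve the optimal loss up to a constant factor. In their Stackelberg experiments, security games built from real data have much larger supports than randomized ones.

This comparison changes two things at once. In the realistic instances of [11], both players' values for a target derive from one score, with opposite signs. In their random model, the players' payoffs are unrelated. The degeneracy could therefore be caused by a lack of conflict. If so, there would be a cheap remedy, since GAMUT [13] already generates games with negatively correlated Gaussian payoffs. At correlation $-1$ the remedy works: a random zero-sum game uses half of its actions [10, 17]. How much conflict is enough?

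We show that almost total conflict is needed. In Section 3, we prove that every fixed $\rho>-1$ leaves the leader with a constant fraction of her largest payoff and a support of size $O(\log^2 n)$. Within this range, the equilibrium changes form three times. We then give one formula for the support size along every sequence $\rho\to-1$, which shows how to generate random instances with any prescribed polynomial support size below $n/2$.

## 2 Game Model and Solution Concepts

**Correlated Gaussian games.** Let $B,G\in\mathbb R^{n\times n}$ have independent standard normal entries. For $\rho\in[-1,1)$, put
$$\varepsilon=\sqrt{1-\rho^2},\qquad A=\rho B+\varepsilon G .$$
The leader chooses a row and is paid according to $A$. The follower chooses a column and is paid according to $B$. Payoffs are independent at $\rho=0$, and the game is zero-sum at $\rho=-1$.

**Strong Stackelberg equilibrium (SSE).** The leader commits to $x$ in the simplex $\Delta^n$, and the follower best responds, breaking ties in her favor. Her value is $V^*=\max_j \mathrm{LP}_j$, where [7]
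$$\mathrm{LP}_j=\max\{(x^\top A)_j:\ x\in\Delta^n,\ (x^\top B)_j\ge (x^\top B)_l\ \text{ for all } l\}.$$
The optimal commitment $x^*$ is almost surely unique [6, 8]. We write $j^*$ for a maximizing column and $K=|\operatorname{supp}(x^*)|$.

**Notation.** Throughout,
$$r=\sqrt{2\log n},\qquad \tau=\sqrt2-1=\tan(\pi/8),\qquad \rho_c=\sin(\pi/8)\approx0.383 .$$
The largest entry of $A$ is about $\sqrt2\,r$. Unmarked norms are Euclidean, and $\hat x=x/\|x\|$. For a standard normal $Z$ with density $\varphi$ and distribution function $\Phi$, let $m_0(t)=\mathbb P[Z>t]$ and $m_s(t)=\mathbb E(Z-t)_+^s$ for $s=1,2$. Limits of random quantities are in probability, and "whp" means with probability tending to one.

## 3 Limitations of Benchmarking on Correlated Random Games

Correlated Gaussian games have mostly been studied for Nash equilibria. Rinott and Scarsini [15] counted their pure equilibria, Berg [4] analyzed mixed ones by methods of statistical mechanics, and negative correlation is known to slow down support enumeration in experiments [14]. In the zero-sum case, Cosson and Massoulié [8] showed that the value has order $1/n$, and Zhou [17] proved a joint central limit theorem for the value and the support size. For commitment, Letchford, Korzhyk and Conitzer [12] report average-case results on random games. The closest result is Theorem 1 of [11]. It treats independent uniform payoffs and exhibits a sparse near-optimal strategy, but does not determine the support of the equilibrium itself. We know of no earlier asymptotic analysis of commitment with correlation strictly between these two models.

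**The leader's value.** We begin with the value and the largest probability in $x^*$. The proof is in Appendix A.1.

**Theorem 1.** *Fix $\rho\in(-1,1)$. Then $V^*/r\to\nu$ and $\max_i x_i^*\to w$, where*

| Range of $\rho$ | $\nu$ | $w$ |
|---|---|---|
| $(-1,-\rho_c]$ | $\varepsilon$ | $0$ |
| $[-\rho_c,\rho_c]$ | $\dfrac\rho2+\dfrac{\sqrt{\rho^2+2\tau\varepsilon^2}}{2\tau}$ | $\dfrac12+\dfrac{\rho}{2\tau\sqrt{\rho^2+2\tau\varepsilon^2}}$ |
| $[\rho_c,1/\sqrt2]$ | $\rho+\varepsilon$ | $1$ |
| $[1/\sqrt2,1)$ | $\sqrt2$ | $1$ |

The angle $\pi/8$ comes from a simple trade-off. Every column contains points $(B_{ij},G_{ij})$ of norm about $r$ in every direction, and a well-chosen column also contains one outlier of norm about $\sqrt2\,r$. Putting weight $z$ on the outlier extends the leader's reach to $(1+\tau z)r$. It also makes her predictable enough for the follower to secure $zr$. For small $z$, this pays off exactly when $\tau\varepsilon+\rho>0$.

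For $\rho\le1/\sqrt2$, the best pure commitment earns $(\rho+\varepsilon+o(1))r$, so randomization matters at leading order exactly when $\rho<\rho_c$. With independent payoffs, the leader puts probability $1/2$ on a single action and earns $\sqrt{(1+\sqrt2)/2}\approx1.099$ times her pure value.

**The equilibrium support.** The limit of the value does not reveal the support size, which is decided by terms of relative order $1/\log n$. Our main result resolves this finer scale. The proof is in Appendices A.2 and A.3.

**Theorem 2.** *Fix $\rho\in(-1,1)$.*

*(i) If $\rho<-\rho_c$, then $\displaystyle \frac{K}{\log^2 n}\to 2\Big(\frac{\rho^2}{1-\rho^2}-\tau^2\Big)$.*

*(ii) If $|\rho|<\rho_c$, then $\displaystyle \frac{K}{\log n}\to 2\tau\,\frac{1-w}{w}$.*

*(iii) If $\rho_c<\rho<1/\sqrt2$, then $K$ is bounded in probability and $\liminf_n\mathbb P[K\ge2]>0$.*

*(iv) If $\rho>1/\sqrt2$, then whp $K=1$ and $V^*=\max_{i,j}A_{ij}$.*

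Independent Gaussian payoffs thus give $K\sim2(\sqrt2-1)\log n$. In phase (i), the outlier receives vanishing probability, yet it still shrinks the support by a constant factor through the term $-\tau^2$.

**Nearly zero-sum games.** The constant in (i) diverges as $\rho\to-1$. To describe this regime, define
$$\Psi(t)=\frac{t}{m_1(t)}\Big(1+\frac{m_0(t)}{m_2(t)}\Big).$$
Both $m_1$ and $m_2/m_0$ are decreasing, so $\Psi$ is an increasing bijection of $[0,\infty)$. The next result is proved in Appendix A.4.

**Theorem 3.** *Let $\rho=\rho_n\to-1$ at any rate, and let $t_n\ge0$ solve $\Psi(t_n)=n\varepsilon^2$. Then*
$$K\sim n\,m_0(t_n),\qquad \sqrt n\,V^*=(1+o(1))\frac{t_n\,m_0(t_n)}{m_1(t_n)\sqrt{m_2(t_n)}}+o(1).$$
*In particular, $K\sim n/2$ if $n\varepsilon^2\to0$. If $n\varepsilon^2\to\infty$, then*
$$K\sim\frac{2\log^2(n\varepsilon^2)}{\varepsilon^2},\qquad V^*\sim\varepsilon\sqrt{2\log(n\varepsilon^2)} .$$

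Zero-sum behavior is therefore fragile. Adding independent Gaussian noise of size $\varepsilon\gg n^{-1/2}$ to the leader's payoffs already reduces her support from $n/2$ to $o(n)$. Conversely, choosing $1-\rho^2=n^{-a}$ with $0<a<1$ produces instances with $K\sim2(1-a)^2n^a\log^2n$.

## 4 Conclusion

Lack of conflict does not by itself explain the degeneracy of random Stackelberg benchmarks. In Gaussian games, negative correlation changes the form of the equilibrium, but its support stays polylogarithmic at every fixed $\rho>-1$. A generator that aims for large supports must let the correlation depend on the size of the game, and Theorem 3 says how.

**Limitations.** The results concern square Gaussian normal-form games and do not cover security games with schedules. Theorem 2 omits the three critical correlations, and part (iii) does not identify a limit law. Convergence is likely to be slow, so the constants may be inaccurate for small games.

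## References

[1] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.

[2] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] I. Bárány, S. Vempala, A. Vetta. Nash equilibria in random games. *Random Structures & Algorithms* 31, 2007.

[4] J. Berg. Statistical mechanics of random two-player games. *Physical Review E* 61, 2000.

[5] J. Berg, A. Engel. Matrix games, mixed strategies, and statistical mechanics. *Physical Review Letters* 81, 1998.

[6] K. Bulinski, L. White, H. Nguyen. Pure or unstable: a generic dichotomy for strong Stackelberg commitments. arXiv:2606.17415, 2026.

[7] V. Conitzer, T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

[8] R. Cosson, L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.

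[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 1985.

[10] J. Jonasson. On the optimal strategy in a random game. *Electronic Communications in Probability* 9, 2004.

[11] N. Krever, J. Černý, M. Blanchard, C. Kroer. GUARD: Constructing realistic two-player matrix and security games for benchmarking game-theoretic algorithms. arXiv:2505.14547, 2025.

[12] J. Letchford, D. Korzhyk, V. Conitzer. On the value of commitment. *Autonomous Agents and Multi-Agent Systems* 28, 2014.

[13] E. Nudelman, J. Wortman, Y. Shoham, K. Leyton-Brown. Run the GAMUT. *AAMAS*, 2004.

[14] R. Porter, E. Nudelman, Y. Shoham. Simple search methods for finding a Nash equilibrium. *Games and Economic Behavior* 63, 2008.

[15] Y. Rinott, M. Scarsini. On the number of pure strategy Nash equilibria in random games. *Games and Economic Behavior* 33, 2000.

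[16] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[17] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.

## A Proofs

We take $n$ large, and $c,C>0$ denote constants that may change between lines. Estimates that hold in probability hold deterministically on events of probability $1-o(1)$. On such events we freely pass to subsequences. Put $P_{ij}=(B_{ij},G_{ij})$, $N=\lceil\log n\rceil$ and $\delta=1/\log\log n$.

### A.1 Proof of Theorem 1

Define $f(u)=\sqrt{(1+\tau\min(u,1))^2-u^2}$ on $[0,\sqrt2]$. Since $\tau(2+\tau)=1$,
$$f(u)^2=\tfrac1{2\tau}-2\tau(u-\tfrac12)^2\quad(u\le1),\qquad f(u)^2=2-u^2\quad(u\ge1).$$
The function $f$ is strictly concave, with $f'(0)=\tau$, $f'(1^-)=-\tau$ and $f'(1^+)=-1$. Let $u^*$ be the maximizer of $\rho u+\varepsilon f(u)$. Maximizing over the two arcs shows that the maximum is the tabulated $\nu$ and that $\min(u^*,1)=w$. Let $e^*=(u^*,f(u^*))/(1+\tau w)$, which is a unit vector.

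For a standard Gaussian vector $X$ of fixed dimension, a fixed point $p$ and $0<\kappa<\|p\|$, we will use
$$\mathbb P\big[\|X/r-p\|\le\kappa\big]=n^{-(\|p\|-\kappa)^2+o(1)}.\tag{1}$$

We start with the lower bound. Combining one exceptional row with logarithmically many auxiliary rows is an idea from [11].

**Lemma 1.** *Whp, $V^*\ge(\nu-o(1))r$.*

*Proof.* **Construction of the strategy.** Fix $u\in(0,\sqrt2]$, let $e$ be the unit vector in the direction $(u,f(u))$, and fix $0<z<\min(u,1)$. Then $(1+\tau z)e_1>z$. For small $\kappa$, call an entry *high* if $\|P_{ij}/r-\sqrt2e\|\le\kappa$ and *ordinary* if $\|P_{ij}/r-e\|\le\kappa$.

By (1), whp some entry is high and every column has at least $N$ ordinary entries. Let $j$ be the first column with a high entry. Let $x$ put weight $z$ on one such entry and spread $1-z$ evenly over $N$ ordinary entries of column $j$.

**Analysis of its value.** We have $\sum_ix_iP_{ij}/r=(1+\tau z)e+O(\kappa)$ and $\|x\|=z+o(1)$. Given $j$ and its column, every other column is standard Gaussian, possibly conditioned on having no high entry. That event has probability $1-o(1)$. A union bound therefore gives $(x^\top B)_l\le(1+\kappa)\|x\|r$ for all $l\ne j$, whp.

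For small $\kappa$, column $j$ is then the best response. The leader earns $\big((1+\tau z)(\rho e_1+\varepsilon e_2)-O(\kappa)\big)r$. Let $\kappa\to0$, then $z\to\min(u,1)$, then $u\to u^*$. ∎

The upper bound rests on two estimates. The first says that the follower can exploit any concentrated strategy.

**Lemma 2.** *Whp, $\max_l(x^\top B)_l\ge(\|x\|-o(1))r$ uniformly over $x\in\Delta^n$.*

*Proof.* Fix a small $\kappa$, let $d=\lceil\kappa^{-2}\rceil$, and fix a finite $\kappa$-net of the unit sphere in $\mathbb R^d$. By (1) and Chernoff's bound, whp every set $I$ of $d$ rows and every net point $s$ admit $N$ columns $l$ with $\|B_{I,l}/r-s\|\le\kappa$. Let $y$ be uniform on the first $N$ of them. It depends only on the rows in $I$. A union bound over the $O(n^{d+1})$ triples $(I,s,i)$ thus gives $|(By)_i|=O(r/\sqrt N)=O(1)$ for all $i\notin I$.

Given $x$, let $I$ index its $d$ largest coordinates, so that $\|x_I\|\ge\|x\|-\kappa$. Take $s$ within $\kappa$ of $x_I/\|x_I\|$. Then $x^\top By\ge(\|x\|-3\kappa)r-O(1)$. ∎

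The second estimate limits the outliers within one column.

**Lemma 3.** *Let $R_1,\dots,R_n$ be independent with $\mathbb P[R_i>s]\le e^{-s^2/2}$ for $s\geq0$. Put $d_i=(R_i/r-1)\mathbf 1[R_i>(1+\delta)r]$. With probability at least $1-2n^{-1-\delta}$,*
$$\|d\|_\infty\le\tau+o(1),\qquad \|d\|^2\le(1+3\delta)\frac{\|d\|_\infty}{2+\|d\|_\infty}\le\tau^2+o(1).$$

*Proof.* Both claims follow from $\sum_id_i(2+d_i)\le1+3\delta$, because $\tau(2+\tau)=1$. To prove this inequality, we may assume by monotonicity that each $R_i^2/2$ is a standard exponential variable. Then $Y_i=d_i(2+d_i)\log n$ satisfies
$$\mathbb Ee^{(1-\delta)Y_i}\le1+\frac1n\int_{2\delta\log n}^\infty e^{-\delta s}ds=1+o(1/n).$$
By Markov's inequality, the failure probability is at most $2n^{-(1-\delta)(1+3\delta)}\le2n^{-1-\delta}$. ∎

**Lemma 4.** *Whp, $V^*\le(\nu+o(1))r$ uniformly in $\rho\in[-1,1)$, where $\nu=0$ at $\rho=-1$. For fixed $\rho\in(-1,1)$,*
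$$\|x^*\|\to w,\qquad \sum_ix_i^*P_{ij^*}/r\to(1+\tau w)e^*.$$
*If $w>0$, there is also a row $i^*$ with $x^*_{i^*}\to w$ and $P_{i^*j^*}/r\to\sqrt2e^*$.*

*Proof.* Apply Lemma 3 to $R_i=\|P_{ij}\|$ in every column. Let $j$ be a best response to some $x$, and put $\bar P=\sum_ix_iP_{ij}/r$. Lemma 2 and Cauchy–Schwarz give
$$\bar P_1\ge\|x\|-o(1),\qquad \|\bar P\|\le\sum_ix_i\frac{\|P_{ij}\|}r\le1+\delta+x\cdot d\le1+\tau\|x\|+o(1).\tag{2}$$
Every limit point of $\bar P$ therefore has $\bar P_1\in[0,\sqrt2]$ and $\bar P_2\le f(\bar P_1)$. The leader earns $(\rho\bar P_1+\varepsilon\bar P_2)r$, and (2) does not involve $\rho$. This proves the first claim.

At the equilibrium, Lemma 1 and strict concavity force $\bar P\to(u^*,f(u^*))$. Then (2) forces $\|x^*\|\to w$, and every inequality in its second chain is asymptotically tight.

If $w>0$, this gives $\|d\|\to\tau$, and Lemma 3 gives $\|d\|_\infty\to\tau$. Hence one coordinate $d_{i^*}$ tends to $\tau$, while the others have vanishing Euclidean norm. Since $x^*\cdot d\to\tau w$, we get $x^*_{i^*}\to w$. Tightness of the triangle inequality aligns $P_{i^*j^*}$ with $e^*$. ∎

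Lemmas 1 and 4 prove Theorem 1.

For the remark on pure commitments, (2) with $\|x\|=1$ gives the upper bound. For the lower bound, let $j(i)$ be the best response to row $i$, and choose the row maximizing $G_{i,j(i)}$. This row is independent of $B$, so both $B_{i,j(i)}$ and $G_{i,j(i)}$ are distributed as maxima of $n$ standard normals. Define $r_n\sim r$ by $m_0(r_n)=1/n$. The value $V_1$ of the best pure commitment then satisfies
$$V^*\ge V_1\ge(\rho+\varepsilon)r_n-O_{\mathbb P}(1/r).\tag{3}$$

### A.2 A Gaussian representation of the optimal solution

We show that the primal and dual solutions of $\mathrm{LP}_j$ are positive parts of vectors whose law is dominated by a Gaussian law. This form appears in the replica calculation of [5] and in the auxiliary problem of Gordon's comparison method [8, 9, 16]. We need a version that counts the nonzero coordinates exactly and loses only a polylogarithmic factor when the support is polylogarithmic. Separating the active submatrix from the unused actions is standard [3, 17], and the Kac–Rice formula is applied to convex problems in [1].

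Fix a column $j$. Let $a,b,b'$ be the $j$th columns of $A,B,G$, let $W$ consist of the other columns of $B$, and put $D=W-b\mathbf 1^\top$. The program and its dual are
$$\max\{a\cdot x:x\in\Delta^n,\ D^\top x\le0\},\qquad\min\{v:y\ge0,\ a-Dy\le v\mathbf 1\}.$$
The pair $(a,D)$ has a density. Hence almost surely, if the program is feasible, its solutions $x,y$ are unique and their supports $S,T$ satisfy $|T|=|S|-1$. Put $k=|S|$ and
$$\theta_0=(\mu_0,\eta_0,v_0,q_0)=(\|y\|_1,\ \|y\|,\ a\cdot x,\ b\cdot\hat x).$$
Call the column *regular* if the program is feasible, $1/\log n\le\mu_0\le\log n$, and $\|a\|_\infty,\|b\|_\infty\le\log n$. A regular column has $k\ge2$.

**Lemma 5.** *Fix $2\le k\le n$ and let $L=k\log n$. Let $\mathcal R$ be the event that column $j$ is regular with support size $k$. There is a deterministic set $\Theta$ with $|\Theta|\le L^C$ such that on $\mathcal R$, using additional randomness, one can define $\theta=(\mu,\eta,v,q)\in\Theta$, $\alpha,\beta>0$, $g\in\mathbb R^n$ and $h\in\mathbb R^{n-1}$ with the following properties.*

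*(i) $\|\theta-\theta_0\|_\infty\le L^{-10}$, $\ \alpha\beta\in[k,k+1]$, and $|\alpha-\beta-\mu q/\eta|\le2$.*

*(ii) $\alpha\hat x=(g+p)_+$ and $\beta\hat y=(h-q\mathbf 1)_+$, where $p=(a+\mu b-v\mathbf 1)/\eta$.*

*(iii) For every $\vartheta\in\Theta$ and Borel set $E$,*
$$\mathbb P[\mathcal R,\ \theta=\vartheta,\ (b,b',g,h)\in E]\le L^C\,\Gamma(E).$$
*Here $\Gamma$ is the standard Gaussian measure on $\mathbb R^{4n-1}$, and $C$ is absolute.*

*Proof.* Condition on $(b,b')$. Define
$$p^0=(a+\mu_0b-v_0\mathbf 1)/\eta_0,\qquad\zeta=\mu_0q_0/\eta_0=\hat x\cdot p^0=q_0\,\hat y\cdot\mathbf 1 .$$
Regularity gives $1/L\le\eta_0\le L$, $|v_0|,|q_0|\le L$, $\|p^0\|_\infty\le3L^3$ and $|\zeta|\le L^2$. The optimality conditions are $W\hat y\ge p^0$ with equality on $S$, and $W^\top\hat x\le q_0\mathbf 1$ with equality on $T$.

**Density of the solution.** Fix $S,T$, and let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^S$. For $x$ in the open simplex on $S$ and $y\in(0,\infty)^T$, the equalities above say exactly that
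$$F(x,y):=\big(D_{ST}^\top x,\ Q^\top(D_{ST}y-a_S)\big)=0 .$$
This Gaussian field has $|\det F'|=\det(Q^\top D_{ST})^2$, which is almost surely nonzero.

We use the Kac–Rice formula [2, Theorem 6.2]. It applies to a $C^1$ Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$ that has nondegenerate marginals and almost surely no singular zero. It states that the expected number of zeros in a Borel set is the integral, over that set, of $\mathbb E[|\det F'|\mid F=0]$ times the density of $F$ at $0$.

The first component of $F$ is $\|x\|(W_{ST}^\top\hat x-q_0\mathbf 1)$, and the second is $\eta_0Q^\top(W_{ST}\hat y-p^0_S)$. Given that the first vanishes, $W_{ST}\hat y-p_S^0$ is a Gaussian vector in $\hat x^\perp$ with identity covariance and mean $\zeta\hat x-p^0_S$. The restriction of $Q^\top$ to $\hat x^\perp$ has absolute determinant $\hat x\cdot\mathbf 1/\sqrt k=1/(\sqrt k\|x\|)$. Thus $F(x,y)$ is nondegenerate, and its density at zero is
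$$\sqrt{2\pi k}\ \|x\|^{2-k}\eta_0^{1-k}\,e^{\zeta^2/2}\varphi(q_0)^{k-1}\prod_{i\in S}\varphi(p_i^0).$$

Given $F=0$, the matrix $W_{ST}$ has the law of
$$q_0\hat x\mathbf 1^\top+(p_S^0-\zeta\hat x)\hat y^\top+(\mathrm{Id}-\hat x\hat x^\top)\widetilde W(\mathrm{Id}-\hat y\hat y^\top)$$
with $\widetilde W$ standard Gaussian. After orthogonal changes of basis, $Q^\top D_{ST}$ is therefore a deterministic matrix $J$, of rank at most $3$ and norm at most $L^C$, plus a matrix of independent centered entries with variances at most $1$. Expand the determinant in these entries. Distinct monomials are orthogonal, so
$$\mathbb E[|\det F'|\mid F=0]\le\sum_{s\le\min(3,k-1)}(k-1-s)!\sum_{|I|=|I'|=s}\det(J_{II'})^2\le L^Ck!.$$

The remaining optimality inequalities involve only the blocks $W_{S^cT}$ and $W_{ST^c}$, which are independent of each other and of $W_{ST}$. Also $dx\,dy=\sqrt k\|x\|^k\eta_0^{k-2}\,d\hat x\,d\hat y\,d\eta_0$, with surface measure on the spheres. On $\mathcal R$ with supports $S,T$, the density of $(\hat x,\hat y,\eta_0)$ is therefore at most
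$$L^Ck!\,e^{\zeta^2/2}\,\varphi(q_0)^{k-1}\Phi(q_0)^{n-k}\prod_{i\in S}\varphi(p_i^0)\prod_{i\notin S}\Phi(-p_i^0).\tag{4}$$

**Construction of the vectors.** Obtain $\theta$ by rounding $(\mu_0,\eta_0,v_0+L^{-11},q_0)$ up to multiples of $L^{-20}$. This leaves at most $L^C$ possible values. Rounding $\mu_0$ and $\eta_0$ moves each $p_i^0$ by $O(L^{-16})$, while the change in $v_0$ lowers it by between $L^{-12}/2$ and $2L^{-10}$. Hence $0\le p_i^0-p_i\le3L^{-10}$ and $q\ge q_0$. Replacing $(p^0,q_0)$ by $(p,q)$ in (4) increases the factors $\Phi$ and changes the product of the factors $\varphi$ by a bounded ratio. So (4) also holds with $(p,q)$.

The map $(\alpha,\beta)\mapsto(\alpha-\beta,\alpha\beta)$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$ with Jacobian $\alpha+\beta$. Draw $(\alpha,\beta)$ so that $(\alpha-\beta-\zeta,\ \alpha\beta-k)$ is uniform on $[0,1]^2$. Its density is $\alpha+\beta$, and $\alpha,\beta\le3L^2$. Set
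$$g_S=\alpha\hat x_S-p_S,\qquad h_T=\beta\hat y_T+q\mathbf 1.$$
Draw the other coordinates as independent standard normals conditioned on $g_i\le-p_i$ and $h_l\le q$. Properties (i) and (ii) follow.

**Comparison with the Gaussian measure.** Once $\theta=\vartheta$ is fixed, $(g,h)$ determines $S,T,\alpha,\beta,\hat x,\hat y$. The conditioned coordinates cancel the factors $\Phi$ in (4). Polar coordinates contribute $\alpha^{1-k}\beta^{2-k}$, and integrating out $\eta_0$ costs a factor of at most $L$. Moreover,
$$\prod_{i\in S}\frac{\varphi(p_i)}{\varphi(g_i)}=e^{\alpha^2/2-\alpha\zeta+O(1)},\qquad\prod_{l\in T}\frac{\varphi(q)}{\varphi(h_l)}=e^{\beta^2/2+\beta\zeta+O(1)}.$$
The density of $(g,h)$, divided by the standard Gaussian density, is thus at most
$$L^C\,k!\,(\alpha\beta)^{-k}\exp\!\big(\alpha\beta+\tfrac12(\alpha-\beta-\zeta)^2\big).$$
Since $\alpha\beta\in[k,k+1]$ and $\alpha-\beta-\zeta\in[0,1]$, Stirling's formula bounds this by $L^C$. ∎

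We will use Lemma 5 through the following union bound.

**Transfer principle.** Suppose that for each $k\le k_0$ and each $\vartheta$, some property of $(b,b',g,h)$ fails with $\Gamma$-probability at most $\pi_n$. Then, with probability at least $1-n(k_0\log n)^C\pi_n$, it holds at $\vartheta=\theta$ for every regular column with $k\le k_0$.

It is convenient to rotate coordinates. Put
$$\sigma=\|(\rho+\mu,\varepsilon,\eta)\|,\quad e=\frac{(\rho+\mu,\varepsilon,\eta)}\sigma,\quad t=\frac v\sigma,\quad X_i=(b_i,b_i',g_i),\quad Z_i=e\cdot X_i .$$
For fixed $\vartheta$ and under $\Gamma$, the $Z_i$ are independent standard normals, and they are independent of the vectors $X_i-Z_ie$. We have $g+p=(Z-t)/e_3$. With $\gamma=e_3\alpha$, Lemma 5 becomes
$$\gamma\hat x=(Z-t)_+,\qquad\beta\hat y=(h-q)_+,\qquad\mathrm{LP}_j=\sigma\big(t+O(L^{-9})\big),\tag{5}$$
$$\gamma\beta/e_3\in[k,k+1],\qquad\gamma=\mu q/\sigma+e_3(\beta+O(1)).\tag{6}$$

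We use the standard facts that $m_0=m_2+tm_1=\mathbb E[Z(Z-t)_+]$ and that $m_s\asymp m_0/(2+t)^s$ for $t\ge-1$. As $t\to\infty$, we have $m_1\sim m_0/t$ and $m_2\sim2m_0/t^2$.

**Lemma 6.** *For any sequence $\rho_n\in[-1,1)$, whp every regular column satisfies the following.*

*(a) $\max_i\|X_i\|=O(r)$ and $-1\le t,q\le O(r)$.*

*(b) $\sqrt k=\sqrt{nm_0(t)}+O(r)=\sqrt{nm_0(q)}+O(r)$, $\ \gamma=\sqrt{nm_2(t)}+O(r)$, and $\beta=\sqrt{nm_2(q)}+O(r)$.*

*(c) $\sum_iZ_i(Z_i-t)_+=k+O(r\sqrt k+r^2)$ and $\|(h-q)_+\|_1=nm_1(q)+O\big((r\sqrt k+r^2)/(2+q)\big)$.*

*(d) $e_1\sum_iZ_i(Z_i-t)_+=O(r\gamma)$.*

*Proof.* We apply the transfer principle with $k_0=n$. For any fixed $C'$, each Gaussian estimate below fails with $\Gamma$-probability at most $n^{-C'}$ once its implicit constant is large enough.

(a) All coordinates are $O(r)$. This also bounds $t$ and $q$ from above, since the vectors in (5) are nonzero. Next, each of $Z$ and $h$ has at least $0.8n$ coordinates above $-1$ and at most $0.7n$ above $-1/2$. Since $m_2(-1/2)>1.04$, both $\|(Z+\frac12)_+\|^2$ and $\|(h+\frac12)_+\|^2$ exceed $1.03n$. If $\min(t,q)<-1$, then $k\ge0.8n$, so both $t$ and $q$ are below $-1/2$. This gives $\gamma\beta\ge1.03n>k+1$, contradicting (6).

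(b, c) The estimates on $\gamma$ and $\beta$ follow from Gaussian concentration for $1$-Lipschitz functions. For $t\ge-1$, the overshoot $Z-t$ given $Z>t$ has density proportional to $e^{-tu-u^2/2}$ on $u>0$. Hence each of $\mathbf 1[Z>t]$, $Z(Z-t)_+$ and $(2+t)(Z-t)_+$ has $s$th absolute moment at most $m_0(t)C^ss!$. By Bernstein's inequality, the corresponding sums deviate from their means by $O(r\sqrt{nm_0(t)}+r^2)$. The same holds for $h$ and $q$. This proves the remaining estimates in (b) and (c).

(d) Under $\Gamma$, the vector $b-e_1Z$ is independent of $Z$. Its inner product with the unit vector $(Z-t)_+/\|(Z-t)_+\|$ is therefore $O(r)$. After transfer, this reads $\hat x\cdot b-e_1\,\hat x\cdot Z=O(r)$. Finally, $\hat x\cdot b=q_0=O(r)$. ∎

**Lemma 7.** *If $\rho<-\rho_c$ is fixed or $\rho\to-1$, then whp every column is regular, with $c\le\mu\le C$. If $|\rho|<\rho_c$ is fixed, the same holds for column $j^*$.*

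*Proof.* Whp, all entries of $A$ and $B$ are at most $2r$ in absolute value. Let $x^j$ be uniform on the $N$ largest entries of column $j$ of $B$. It is independent of the other columns, so whp
$$((x^j)^\top B)_j-((x^j)^\top B)_l\ge r/3\qquad\text{for all }j\text{ and }l\ne j.\tag{7}$$
In particular, every program is feasible. Multiplying the dual constraints by $x^j$ gives $v_0\ge-2r+\mu_0r/3$, so $\mu_0\le12$.

The dual constraints also give $4r\mu_0\ge\max_ia_i-V^*$. In the first case, every column has $\max_ia_i\ge(1-o(1))r$, while $V^*\le(\varepsilon+o(1))r$ with $\varepsilon$ bounded away from $1$. In the second case, Lemma 4 gives $a_{i^*}/r\to\sqrt2\,\nu/(1+\tau w)>\nu$. In both cases $\mu_0\ge c$. ∎

**Lemma 8.** *On the event of Lemma 6, consider a sequence of regular columns with $c\le\mu\le C$ and $k/r^4\to\infty$. Then, writing $m_s=m_s(t)$,*
$$\mu=-\rho+o(1),\quad k\sim nm_0,\quad\sigma\sim\frac{\mu\,m_0}{m_1\sqrt{nm_2}},\quad\frac{n\varepsilon^2}{\mu^2}=(1+o(1))\Psi(t)+o(1).$$
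*In particular, $\varepsilon\to0$.*

*Proof.* By (b), $k\sim nm_0(t)\sim nm_0(q)$. Along subsequences, either $t$ and $q$ have the same finite limit, or $t\sim q\to\infty$. In both cases $m_s(q)\sim m_s(t)$.

Since $nm_2\asymp k/(2+t)^2\gg r^2$, parts (b) and (c) give $\gamma\sim\beta\sim\sqrt{nm_2}\gg r$ and $\|(h-q)_+\|_1\sim nm_1$. Then (5), (6) and (d) give
$$\frac\eta\mu\sim\frac{\sqrt{m_2}}{\sqrt n\,m_1}\asymp k^{-1/2},\qquad e_3\sim\frac{m_2}{m_0},\qquad e_1=O\Big(\frac{r\gamma}k\Big)=O\Big(\frac{e_3r}\beta\Big)=o(e_3).$$
Hence $\rho+\mu=o(\eta)=o(1)$, and $\sigma=\eta/e_3$ is as claimed. From $\varepsilon^2=\sigma^2-\eta^2-(\rho+\mu)^2$ we obtain
$$\frac{n\varepsilon^2}{\mu^2}=(1+o(1))\frac{m_0^2}{m_1^2m_2}-(1+o(1))\frac{m_2}{m_1^2}.$$
The difference of the two main terms is $\Psi(t)$, because $m_0-m_2=tm_1$. Both terms are bounded when $t$ is bounded, and the first dominates when $t\to\infty$. This proves the last formula. Finally, $\Psi(t)=O(r^4/m_0)=o(n)$, so $\varepsilon\to0$. ∎

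### A.3 Proof of Theorem 2

**Part (i).** We first express the support size of every column in terms of its outliers, and then compare the columns.

Since $\varepsilon>0$ is fixed, Lemmas 7 and 8 show that $k=O(r^4)$ in every column. By Lemma 6(b), $nm_0(t)$ and $nm_0(q)$ are $O(r^4)$. Hence
$$t,q\ge r-O\Big(\frac{\log r}r\Big),\qquad\gamma,\beta=O(r).$$
Lemma 4 and (5) give $\sigma t\le(\varepsilon+o(1))r$, while $\sigma\ge\varepsilon$ by definition. So $t\sim r$ and $\sigma\to\varepsilon$, which implies $e\to(0,1,0)$ and $\mu\to|\rho|$. By (6),
$$\gamma=q|\rho|/\varepsilon+o(r).\tag{8}$$

Let $I=\{i:Z_i>(1+\delta)r\}$ and $\Sigma=\sum_{i\in I}(Z_i-t)_+^2$. We claim that whp, in every column,
$$\Sigma\le(\tau^2+o(1))r^2,\qquad\gamma^2=nm_2(t)+\Sigma+o(r^2).\tag{9}$$
We use the transfer principle with $k_0=O(r^4)$, restricted to grid points with $nm_0(t)=O(r^4)$. A failure probability of $O(n^{-1-\delta})$ under $\Gamma$ then suffices. The first claim follows from Lemma 3, since $t\ge r-o(\delta r)$.

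For the second claim, put $E_i=r(Z_i-t)_+$ and $Y_i=E_i^2\mathbf 1[i\notin I]$. Under $\Gamma$, we have $\mathbb P[E_i>s]\le m_0(t)e^{-s/2}$ and $Y_i\le2\delta r^2E_i$. For $\lambda=\pm1/(\sqrt\delta\,r^2)$, it follows that
$$\log\mathbb Ee^{\lambda(Y_i-\mathbb EY_i)}\le\lambda^2\,\mathbb E\big[E_i^4e^{2\sqrt\delta E_i}\big]\le C\lambda^2m_0(t).$$
Thus $\sum_iY_i$ is within $\delta^{1/4}r^4$ of its mean, except with probability $2\exp(-\delta^{-1/4}r^2+C/\delta)$. This is smaller than every power of $1/n$. The mean is $r^2nm_2(t)-o(1)$, since $r^2n\,\mathbb E[Z^2;Z>(1+\delta)r]\to0$. This proves (9).

By (8) and (9), $nm_2(t)\ge(\rho^2/\varepsilon^2-\tau^2-o(1))r^2$, and the constant is positive because $\rho<-\rho_c$. So $nm_0(t)\asymp r^4$. Lemma 6(b) now gives $k\sim nm_0(t)\sim r^2nm_2(t)/2$ and $q\sim r$. Every column therefore satisfies
$$k=\frac{r^4}2\Big(\frac{\rho^2}{\varepsilon^2}-\frac\Sigma{r^2}+o(1)\Big)\ge(1-o(1))k_*,\qquad k_*:=\frac{r^4}2\Big(\frac{\rho^2}{\varepsilon^2}-\tau^2\Big).$$

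Let $j_0$ be the column containing the largest entry of $G$, which is $(\sqrt2+o(1))r$. Since $e\to(0,1,0)$ and $\|X_i\|=O(r)$, that entry has $Z_i-t=(\tau+o(1))r$. Hence column $j_0$ has $k\sim k_*$.

It remains to compare $j^*$ with $j_0$. In every column, (6) and Lemma 6(c, d) give $e_3=O(\gamma\beta/k)=O(r^{-2})$ and $e_1=O(r\gamma/k)=O(r^{-2})$. So $\sigma=\varepsilon/e_2=\varepsilon(1+O(r^{-4}))$, and
$$\mathrm{LP}_j=\varepsilon t+O(r^{-3}).$$
Optimality of $j^*$ gives $t_{j^*}\ge t_{j_0}-O(r^{-3})$. Therefore $K\sim nm_0(t_{j^*})\le(1+o(1))\,nm_0(t_{j_0})\sim k_*$. Since $r^4=4\log^2n$, part (i) follows.

**Part (ii).** Here $0<w<1$, and we work in column $j^*$. By (5) and Lemma 4,
$$\frac{Z_{i^*}-t}{\|(Z-t)_+\|_1}=x^*_{i^*}\to w.\tag{10}$$
With Lemma 6(a), this gives $\|(Z-t)_+\|_1=O(r)$ and $\sum_iZ_i(Z_i-t)_+=O(r^2)$. Parts (c) and (b) then give $k=O(r^2)$ and $nm_0(t)=O(r^2)$. In particular, $t\ge(1-o(1))r$.

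Fix $\kappa>0$, a row $i_0$, and a grid point with $nm_0(t)=O(r^2)$. Under $\Gamma$, Gaussian tail bounds and Bernstein's inequality give the following with probability $1-n^{-c(\kappa)}$, where all indices range over $i\ne i_0$:
$$\begin{gathered}\max_iZ_i\le(1+\kappa)r,\qquad\Big|\#\{i:Z_i>t\}-\sum_iZ_i(Z_i-t)_+\Big|\le\kappa r^2,\\ \Big\|\sum_i(Z_i-t)_+(X_i-Z_ie)\Big\|\le\kappa r\Big(\sum_i(Z_i-t)_+^2\Big)^{1/2}.\end{gathered}\tag{11}$$
These events are independent of row $i_0$, which satisfies $\|(b_{i_0},b'_{i_0})\|\ge(\sqrt2-o(1))r$ with probability $n^{-2+o(1)}$. The $\Gamma$-probability that some $i_0$ has such a large entry while (11) fails is thus at most $n^{-1-c(\kappa)+o(1)}$. By Lemma 4 and the transfer principle with $k_0=O(r^2)$, whp (11) holds in column $j^*$ with $i_0=i^*$. We may now let $\kappa\to0$ slowly.

The support contains a row other than $i^*$. So $t\sim r$, and $Z_i\sim r$ uniformly over all such rows. The last inequality in (11) then yields
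$$\sum_{i\ne i^*}x_i^*X_i=(1-w)\,r\,e+o(r).$$
By Lemma 4, the first two coordinates of this sum equal $(1+\tau w-\sqrt2w)\,r\,e^*+o(r)=(1-w)\,r\,e^*+o(r)$. Both $e$ and $e^*$ are unit vectors, so $e\to(e^*,0)$. Hence $Z_{i^*}-t=(\tau+o(1))r$. Combining this with (10) and (11),
$$K=\sum_{i\ne i^*}Z_i(Z_i-t)_+ +o(r^2)=\frac{1-w}w\,\tau r^2+o(r^2),$$
which is part (ii).

**Part (iii): bounded support.** Put $\lambda=\varepsilon-\rho\in(0,\varepsilon)$, so that $A+\lambda B=\varepsilon(B+G)$. Since $\rho>\tau\varepsilon$, there is an integer $N_0$ with $2\varepsilon^2+\lambda^2/N_0<(\rho+\varepsilon)^2$. For a pair $(i,j)$, let $y^{ij}$ be uniform on the $N_0$ largest entries of row $i$ of $B$ outside column $j$, and set
$$H^{ij}=\varepsilon(B_{\cdot j}+G_{\cdot j})-\lambda By^{ij}\in\mathbb R^n .$$
If $j$ is a best response to $x$, then $(x^\top A)_j\le x\cdot H^{ij}$.

Given row $i$, the other coordinates of $H^{ij}$ are centered normals with variance $2\varepsilon^2+\lambda^2/N_0$. The expected number of pairs with $\|P_{ij}\|\ge(\sqrt2-o(1))r$ is $n^{o(1)}$. By a union bound and Theorem 1, whp all coordinates of $H^{i^*j^*}$ other than the $i^*$th are at most $V^*-cr$. Writing $\omega=1-x^*_{i^*}=o(1)$, we obtain $c\,\omega r\le H^{i^*j^*}_{i^*}-V^*$.

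Fix $R$, and restrict to the event $V^*\ge(\rho+\varepsilon)r_n-R/r$. By (3), its probability is arbitrarily close to one when $R$ is large. Define
$$\xi_{ij}=R+r\big(H_i^{ij}-(\rho+\varepsilon)r_n\big),\qquad Y_{ij}=r\big((By^{ij})_i-r_n\big),\qquad M_{ij}=\max_{l\ne j}B_{il}.$$
Then $c\,\omega r^2\le\xi_{i^*j^*}$. The $K$ columns in $T\cup\{j^*\}$ are all best responses to $x^*$. Their entries in row $i^*$ of $B$ are therefore within $4r\omega/(1-\omega)$ of the row maximum. If $K>K_0\ge1$, then for some integer $z\ge1$ the pair $(i,j)=(i^*,j^*)$ satisfies
$$\xi_{ij}\in[z-1,z],\quad|B_{ij}-M_{ij}|\le\frac{Cz}r,\quad U_z:=\#\Big\{l\ne j:B_{il}\ge M_{ij}-\frac{Cz}r\Big\}\ge K_0.\tag{12}$$
We may also require $Y_{ij}\ge-r^2/2$, which whp holds for all pairs.

Fix a pair and condition on $(B_{il})_{l\ne j}$. The first two conditions in (12) confine $P_{ij}$ to a parallelogram of area $O(z/r^2)$. On it,
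$$B_{ij}+G_{ij}=2r_n+\frac{\xi_{ij}-R+\lambda Y_{ij}}{\varepsilon r}.$$
Since $e^{-r_n^2}=O(r^2/n^2)$, the density of $P_{ij}$ there is at most
$$e^{-(B_{ij}+G_{ij})^2/4}\le C_R\,r^2n^{-2}e^{-z/2}e^{Y^-},\qquad Y^-=\max(-Y_{ij},0).$$
Summing over pairs and $z$ bounds the probability of (12) by
$$C_R\sum_{z\ge1}ze^{-z/2}\,\mathbb E\big[e^{Y^-};\ Y^-\le r^2/2,\ U_z\ge K_0\big].\tag{13}$$

For $0\le u\le r^2/2$ we have $nm_0(r_n-u/r)\ge e^{u/3}$. A binomial lower-tail bound gives $\mathbb P[Y^->u]\le C\exp(-ce^{u/3})$, so $\mathbb E[e^{2Y^-};Y^-\le r^2/2]=O(1)$. For fixed $z$, the count $U_z$ is bounded in probability, by the Poisson limit of Gaussian extremes. By Cauchy–Schwarz and dominated convergence, (13) tends to zero as $K_0\to\infty$, uniformly in large $n$. Thus $K$ is bounded in probability.

**Part (iii): mixed equilibria.** Let $\ell=n\varphi(r_n)\sim r$. Log-concavity of $m_0$ gives $nm_0(r_n+u)\le e^{-\ell u}$ for all real $u$. Apply this first to $G_{i,j(i)}$ and then to the row maximum $M=B_{i,j(i)}$. Since $0<\rho<\varepsilon$,
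$$\mathbb P\big[V_1>(\rho+\varepsilon)r_n+u/\ell\big]\le e^{-u/\varepsilon}\,\mathbb Ee^{(\rho/\varepsilon)\ell(M-r_n)}\le\frac{e^{-u/\varepsilon}}{1-\rho/\varepsilon}.$$

Let $j'(i)$ be the follower's second-best response to row $i$, and let $i'$ maximize $G_{i,j'(i)}$. The variables $G_{i,j'(i)}$ are independent standard normals, independent of $(B,V_1)$. For large $R$, with probability at least $1/2$ we have both $V_1\le(\rho+\varepsilon)r_n+R/r$ and that the two largest entries in row $i'$ of $B$ lie within $R/r$ of $r_n$. Independently, $G_{i',j'(i')}\ge r_n+27R/(\varepsilon r)$ with probability bounded away from zero.

On these events, play row $i'$, mixed with weight $6R/r^2$ on the strategy $x^{j'(i')}$ from (7). This makes $j'(i')$ a best response and costs the leader at most $24R/r$. She earns at least $(\rho+\varepsilon)r_n+2R/r>V_1$, so $K\ge2$.

**Part (iv).** Let $A_{ij}=(\sqrt2+o(1))r$ be the largest entry of $A$. Since $B-\rho A$ is independent of $A$, we have $B_{ij}=(\sqrt2\rho+o(1))r$. Fix $0<\kappa<\sqrt2\rho-1$. The expected number of triples $(i,j,l)$ with $l\ne j$, $A_{ij}\ge(\sqrt2-o(1))r$ and $B_{il}\ge(1+\kappa)r$ tends to zero. So whp $j$ is the best response to row $i$. This pure commitment earns the unique largest entry of $A$, which no other strategy can match. ∎

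### A.4 Proof of Theorem 3

We work in column $j^*$, which is regular with $c\le\mu\le C$ by Lemma 7. Suppose that $K=O(r^4)$ along a subsequence. Lemma 6(b) then gives $t,q\ge(1-o(1))r$ and $\gamma=O(r)$. Lemma 4 gives $V^*\le o(r)$, so $\sigma\to0$ by (5). But then (6) gives $\gamma\ge\mu q/\sigma-O(1)\gg r$, a contradiction.

Hence $K/r^4\to\infty$, and Lemma 8 applies with $\mu\to1$. It yields
$$(1+o(1))\Psi(t)+o(1)=n\varepsilon^2=\Psi(t_n).$$
After passing to a subsequence, there are two cases.

If $n\varepsilon^2$ is bounded, then $t-t_n\to0$. Indeed, $t\ge-1$, and $\Psi$ is continuous, negative on $[-1,0)$, and strictly increasing to infinity on $[0,\infty)$.

If $n\varepsilon^2\to\infty$, then $t,t_n\to\infty$ and $\Psi(t)\sim\Psi(t_n)$. Since $\Psi(t)\sim t^4/(2m_0(t))$, we get $t\sim t_n\sim\sqrt{2\log(n\varepsilon^2)}$ and $m_0(t)\sim m_0(t_n)\sim t_n^4/(2n\varepsilon^2)$.

In both cases, $m_s(t)\sim m_s(t_n)$ for $s=0,1,2$. Substituting into Lemma 8 and (5) gives the stated formulas for $K$ and $V^*$. ∎
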